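# Cherry-Picked Free Samples in Data Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data market of Ananthakrishnan, Fallah and Jordan (2026), sellers give away $m$ random Gaussian samples so that a buyer can judge their variances before running an auction. We ask whether the buyer should insist on randomness. Suppose that a seller instead shows the $m$ most tightly clustered points of a large pool. We prove that, in the large-pool limit, this trial is Blackwell less informative than a random one for $m=2$, equivalent for $m=3$, and strictly more informative for every $m\ge4$. We then prove that it is optimal: no mean-invariant test extracts more from sellers who pick their samples in order to pass it. This determines the exact error frontier, and shows that selection reduces the number of samples needed to separate standard deviations in ratio $1+\epsilon$ from order $\epsilon^{-2}$ to order $\epsilon^{-1}$. Finally, we let sellers choose between the two formats. With many sellers, large pools and a cap of at least four samples, everyone cherry-picks in the unique equilibrium, and the buyer is strictly better off than under maximal random sampling.

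## 1 Introduction

A free sample is usually chosen by the seller, who has every reason to make it flattering. The obvious remedy is to require random sampling. Ananthakrishnan, Fallah and Jordan (2026), henceforth AFJ, study a market with this requirement. Each of $K$ sellers has Gaussian data with standard deviation $\sigma_L$ or $\sigma_H>\sigma_L$, and commits to a trial of at most $M$ random samples. The buyer rates each seller by the trial's sample variance and then runs a procurement auction. AFJ show that enough competition makes every seller offer $M$ samples. They mention non-random trials as a direction for future work.

We ask whether random sampling is good for the buyer in the first place. A seller holds a pool of $N$ genuine draws and may show any $m$ of them. Since the buyer looks for low variance, the natural choice is the tightest $m$-subset. Its sample variance tends to zero as $N$ grows, whatever the seller's quality, so one might expect the trial to become worthless. Our first result shows that it usually becomes more valuable.

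**Theorem 1 (Informal).** For large pools, the tightest $m$ points are less informative than $m$ random points if $m=2$, equally informative if $m=3$, and more informative if $m\ge4$. The buyer's payoffs are ranked in the same way, for all variances, priors and numbers of sellers.

Write $r=\sigma_H/\sigma_L$. The likelihood ratio of a random trial in favor of low variance is at most $r^{m-1}$, and only unusually tight trials come close to this bound. Selection draws on exactly these rare configurations. A precise seller finds them $r^{m-1}$ times as often as a noisy one, and the tightness of the best one measures that frequency. After rescaling, the density $e^{-\|x\|^2}$ of a centered random trial is replaced by $e^{-\|x\|^{m-1}}$. The two agree at $m=3$.

A buyer who anticipates selection could ask for something more elaborate than a tight cluster, such as a prescribed pattern of gaps. Our second and main result shows that this cannot help in the limit.

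**Theorem 2 (Informal).** Fix any test that is invariant under shifts of the data, and let a seller pass if some $m$-subset of the pool passes. The failure probabilities of the two types satisfy
$$q_L\ \ge\ q_H^{\,r^{m-1}},$$
up to an error of $m/\sqrt N$ in each. Tightest-subset tests attain equality in the limit. Consequently, if sellers show their best-rated subsets, no rating rule gives the buyer an asymptotically lower loss.

The difficulty is that passing subsets may overlap heavily, so their number need not be close to Poisson. We instead prove a differential inequality in $\sigma$ for the failure probability. We also show that a randomized test approaches the frontier with pools of size only of order $m^{5/2}$.

Our last result shows that competition selects the format that the buyer prefers.

**Theorem 3 (Informal).** Let sellers choose the size of the trial, whether it is random or selected, and which points to select. With many sellers and large pools, their game has a unique equilibrium. If $M\ge4$, every seller shows the tightest $M$ points. If $M=2$, every seller offers two random points.

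For $M\ge4$, the option to cherry-pick therefore destroys the maximally informative equilibrium of AFJ and replaces it with a more informative one.

### 1.1 Related Work

**Data of unknown quality.** The market, the auction and the likelihood-ratio bound $r^{m-1}$ come from AFJ. So does the idea, used in Theorem 3, that short trials win with exponentially small probability. Hu, Wainwright and Bates (2026) verify quality after purchase, using the delivered data.

**Strategic selection.** That anticipated selection can benefit a receiver is known from Fishman and Hagerty (1990) and Di Tillio, Ottaviani and Sørensen (2021). The latter compare the highest observations of a presample with random observations through a hazard-rate condition, and the comparison step of Theorem 1 follows their approach. Here a single observation carries no information, and the seller optimizes over $\binom Nm$ dependent subsets. Theorem 2 also optimizes over what the buyer asks for.

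Zhang, Cheng and Conitzer (2019) study acceptance policies for an agent who submits $m$ of its samples. For one submitted sample, they obtain a large-pool frontier of the same power form as ours. To our knowledge, the frontier for several samples is new. Maximal likelihood ratios also govern the model of Gao (2023), where the sender may disclose any amount of data.

**Proofs of abundance.** Proving that a set is large by exhibiting an element with a rare hash value is the idea of Goldwasser and Sipser (1986), and our randomized test applies it to narrow subsets. Related protocols and lower bounds, with proof length inversely proportional to the logarithm of a size ratio, appear in Chaidos et al. (2024) and Azar et al. (2026). We certify a variance at a fixed pool size and determine the whole tradeoff between the two errors.

## 2 Model

A buyer wants to estimate $\theta$. Seller $i\in[K]$ produces draws from $\mathcal N(\theta,\sigma_i^2)$, where $\sigma_i=\sigma_L$ with probability $\mu\in(0,1)$ and $\sigma_i=\sigma_H$ otherwise. The seller's private per-sample cost $c_i$ has distribution $F$ and density $f$ on $[c_{\min},c_{\max}]$, with $c_{\min}>0$. All variances and costs are independent. We use a smooth version of the regularity conditions of AFJ, which uniform costs satisfy.

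**Assumption 1.** On $[c_{\min},c_{\max}]$, the density $f$ is continuous and positive, and the virtual cost $\psi(c)=c+F(c)/f(c)$ has a continuous positive derivative.

**Timing and information.** Each seller first commits to a *format*: no trial, a *random* trial of size $m$, or a *selected* trial of size $m$, where $2\le m\le M$. A random trial consists of $m$ independent draws. In a selected trial, the seller observes $\sigma_i$ and a pool of $N\ge M$ independent draws, and shows an unordered $m$-subset. Points cannot be fabricated. The buyer knows $N$ and the formats. Sellers do not see one another's formats or trials.

Costs are then realized and the auction is run. Purchased samples are fresh draws, and trials are used only for evaluation.

**Ratings and tests.** Like AFJ, we require evaluation not to depend on the unknown mean, but we allow more than the sample variance. A *rating rule* is a Borel map $\mathbb R^m\to[\sigma_L^2,\sigma_H^2]$ that is invariant under permutations and under adding a constant to all coordinates. A *test* is a Borel set $A\subseteq\mathbb R^m$ with the same invariances. A pool *passes* if it contains an $m$-subset in $A$, called a *witness*. Otherwise it *fails*.

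Throughout, $d=m-1$. For $x\in\mathbb R^m$, define
$$s(x)=\|x-\bar x\mathbf 1\|,\qquad T(x)=a_{N,m}\,s(x)^d,\qquad a_{N,m}=\frac{\binom Nm}{2^{d/2}\,\Gamma(d/2+1)}.$$
The sample variance is $s^2/d$. The *tightest* subset of a pool minimizes $s$, and is almost surely unique.

**Utility functions.** We use the auction of AFJ with real-valued quantities, that is, before their rounding step. Given ratings $V_i$, the winner $i^*$ minimizes $V_i\psi(c_i)$ and sells $\sqrt{V_{i^*}/(\lambda\psi(c_{i^*}))}$ samples. Here $\lambda>0$ is the buyer's weight on payments. If $n_i(c)$ is the quantity that $i$ sells on reporting $c$, the Myerson payment makes truthful reporting dominant and leaves $i$ the profit $\int_{c_i}^{c_{\max}}n_i(c)\,dc$.

The buyer's loss is the expected squared error plus $\lambda$ times the expected payment:
$$\mathcal L=\sqrt\lambda\;\mathbb E\left[\sqrt{\psi(c_{i^*})}\left(\frac{\sigma_{i^*}^2}{\sqrt{V_{i^*}}}+\sqrt{V_{i^*}}\right)\right].\tag{1}$$
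For given signals, the AM–GM inequality shows that (1) is minimized by taking $V_i$ to be the posterior mean of $\sigma_i^2$. In that case
$$\mathcal L=2\sqrt\lambda\;\mathbb E\min_i\sqrt{V_i\psi(c_i)},\tag{2}$$
and the auction is optimal among incentive compatible, individually rational mechanisms (AFJ, proof of Proposition 1). We write $\mathcal L(\mathcal X)$ for (2) when each variance is observed independently through an experiment $\mathcal X$.

**Solution concept.** Following AFJ, we require sellers to best-respond exactly and allow the buyer to be *$\zeta$-optimal*. This means that the buyer's loss is within a factor $1+\zeta$ of (2), computed from the exact posteriors given the centered trials.

## 3 The Inference Subproblem

We first fix $m$ and ask what the buyer can learn. Let $\mathcal R_m$ be the experiment of observing a centered random trial. Let $\mathcal E_m$ be the experiment of observing an exponential variable with mean $\sigma^d$.

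We use the following case of Theorem 1 of Arratia, Goldstein and Gordon (1989). Let $\xi=\sum_I\xi_I$ be a sum of indicators indexed by the $m$-subsets of $[N]$. If each $\xi_I$ is independent of the family $\{\xi_J:J\cap I=\emptyset\}$, then
$$\big|\Pr(\xi=0)-e^{-\mathbb E\xi}\big|\le \sum_{I\cap J\ne\emptyset}\mathbb E\xi_I\,\mathbb E\xi_J+\sum_{I\cap J\neq\emptyset,\ I\ne J}\mathbb E[\xi_I\xi_J].\tag{3}$$

### 3.1 The tightest-subset trial

A centered trial is determined by $T$ and its direction $\Theta=(x-\bar x\mathbf 1)/s(x)$. The direction lies on the unit sphere $\mathbb S$ of $\mathbf 1^\perp$.

**Theorem 1 (Selection helps from four samples on).** *Fix $m\ge2$ and $K$.*

1. *As $N\to\infty$, the pair $(T,\Theta)$ of the tightest subset converges in total variation to an exponential variable with mean $\sigma^d$ and an independent uniform direction. If all sellers show their tightest subsets, the buyer's loss tends to $\mathcal L(\mathcal E_m)$, whether the ratings use exact or limiting posteriors.*
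2. *The experiment $\mathcal E_m$ is strictly Blackwell dominated by $\mathcal R_m$ if $m=2$, is equivalent to it if $m=3$, and strictly dominates it if $m\ge4$.*
3. *In these three cases, $\mathcal L(\mathcal E_m)-\mathcal L(\mathcal R_m)$ is respectively positive, zero and negative.*

#### 3.1.1 Proof of Theorem 1

**The limit.** We use a Poisson approximation of the type introduced by Silverman and Brown (1978). Fix $t_0$. For a Borel set $B\subseteq[0,t_0]\times\mathbb S$, let $\xi(B)$ count the $m$-subsets, listed in pool order, with $(T,\Theta)\in B$. Let $|B|$ be the measure of $B$ under the product of Lebesgue measure and the uniform law.

A centered Gaussian sample has law $\mathcal N(0,\sigma^2I_d)$ on $\mathbf 1^\perp$. Polar coordinates give
$$\mathbb E\xi(B)=\sigma^{-d}\int_B \exp\left(-\frac{(t/a_{N,m})^{2/d}}{2\sigma^2}\right)dt\,d\Theta=\sigma^{-d}|B|+o(1).\tag{4}$$

The first sum in (3) is $O(1/N)$. For the second, suppose that two counted subsets overlap and have a union of size $k\ge m+1$. Then all $k$ points lie within $O(N^{-m/d})$ of each other. Such pairs contribute
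$$O\big(N^kN^{-m(k-1)/d}\big)=O\big(N^{-(k-m)/d}\big)=o(1).$$
Hence $\Pr(\xi(B)=0)=e^{-|B|/\sigma^d}+o(1)$, uniformly in $B$.

Let $P_N$ be the law of $(T,\Theta)$ for the tightest subset, and $P_\infty$ the claimed limit. For $B\subseteq(a,a+h]\times\mathbb S$ and $B'=[0,a]\times\mathbb S$, with $a+h\le t_0$,
$$P_N(B)\le\Pr(\xi(B')=0)-\Pr(\xi(B'\cup B)=0)\le e^{h/\sigma^d}P_\infty(B)+o(1).$$
Partition $(0,t_0]$ into intervals of length at most $h$. Summing gives, uniformly over all Borel sets $B$,
$$P_N(B)\le e^{h/\sigma^d}P_\infty(B)+e^{-t_0/\sigma^d}+o(1).$$
Letting $h\to0$ and $t_0\to\infty$ proves convergence in total variation. The integrand in (1) is bounded, so the loss converges uniformly over ratings based on $(T,\Theta)$. This proves part 1.

**The comparison.** With two states, one experiment dominates another exactly when it achieves every pair of error probabilities that the other achieves (Blackwell, 1953). Let $q_L,q_H$ be the probabilities of declaring the variance high in the two states.

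In $\mathcal R_m$, the sufficient statistic $s^d$ has density proportional to $\exp(-t^{2/d}/2\sigma^2)$. Both experiments are therefore scale families with scale $\sigma^d$ and monotone likelihood ratios, so threshold rules are optimal. Their frontiers are
$$\mathcal E_m:\ q_L=q_H^{\,r^d},\qquad\qquad \mathcal R_m:\ q_H=e^{-H(t)},\quad q_L=e^{-H(r^dt)},$$
where $H$ is the cumulative hazard of the density proportional to $e^{-t^{2/d}}$. We have $H(0)=0$ and
$$\frac1{H'(t)}=\int_0^\infty \exp\big(t^{2/d}-(t+x)^{2/d}\big)\,dx.$$
Thus $H$ is strictly convex for $d=1$, linear for $d=2$, and strictly concave for $d\ge3$. For $t>0$, the value $H(r^dt)$ is accordingly greater than, equal to, or less than $r^dH(t)$. This proves part 2.

**The loss.** Fix the experiments of all sellers but $i$, each being $\mathcal R_m$ or $\mathcal E_m$. The expectation in (2), conditional on $V_i=v$, is concave in $v$. Under either experiment, ratings come arbitrarily close to $\sigma_H^2$. So with positive probability $i$ wins at every $v\in[\sigma_L^2,\sigma_H^2]$, which makes the concavity strict.

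A strict Blackwell improvement is a nontrivial mean-preserving spread of $V_i$, and therefore strictly lowers (2). Changing one seller's experiment at a time proves part 3. ∎

### 3.2 The best possible selected trial

For a test $A$, let $q_L$ and $q_H$ be the probabilities that a low-variance pool and a high-variance pool fail.

**Theorem 2 (Optimality of the tightest subset).** *Let $N\ge m\ge2$ and $\varepsilon=m/\sqrt N$.*

1. *Every test satisfies $q_L+\varepsilon\ge(q_H-\varepsilon)_+^{\,r^{m-1}}$. If the pool size is Poisson with any mean, this holds with $\varepsilon=0$.*
2. *Suppose that the buyer commits to arbitrary rating rules, possibly different across sellers, and that each seller shows a lowest-rated subset. Then the buyer's loss is at least $\mathcal L(\mathcal E_m)-CK\varepsilon$, where $C$ depends only on $\sigma_L,\sigma_H,\lambda$ and $F$.*

By Theorem 1, both bounds are attained as $N\to\infty$.

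Part 2 concerns sellers who want to look precise. A monopolist would want to look noisy, since the buyer then purchases more. Section 4 shows how competition produces the incentive assumed here.

#### 3.2.1 Proof of Theorem 2

The main step is an exact inequality for Poisson pools.

**Lemma 1 (Scaling of the failure probability).** *Fix a test. Let $q(\sigma)$ be the probability that a pool of $\mathrm{Poisson}(N)$ draws from $\mathcal N(\theta,\sigma^2)$ fails, and let $\Phi=-\log q$. Then $\sigma^d\Phi(\sigma)$ is nondecreasing.*

*Proof.* Take $\theta=0$. The pool $\eta$ is a Poisson process with intensity $\nu=N\cdot\mathcal N(0,\sigma^2)$. Let $\chi(\eta)$ indicate failure. Adding points can only decrease $\chi$. Since $q\ge e^{-N}>0$, we may let $Q$ be the law of $\eta$ conditional on failure.

Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that $\mathbb E\sum_{x\in\eta}G(x,\eta)=\int\mathbb E\,G(x,\eta+x)\,\nu(dx)$. Since $\chi(\eta+x)=\chi(\eta+x)\chi(\eta)$, it gives
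$$\mathbb E_Q\sum_{x\in\eta}G(x,\eta)=\int\mathbb E_Q\big[\chi(\eta+x)\,G(x,\eta+x)\big]\,\nu(dx).\tag{5}$$

Let $b(x)=Q(\eta+x\text{ passes})$ and $h(x)=x/\sigma$, and put
$$B_0=\int b\,d\nu,\qquad B_2=\int h^2b\,d\nu.$$
The derivative of the Gaussian log-density with respect to $\log\sigma$ is $h^2-1$. Differentiating under the expectation and using (5),
$$\sigma\Phi'(\sigma)=-\mathbb E_Q\sum_{x\in\eta}\big(h(x)^2-1\big)=B_2-B_0.\tag{6}$$
We will show that $B_0\le m\Phi$ and $B_0\le mB_2$. Then (6) gives $\sigma\Phi'\ge-(d/m)B_0\ge-d\,\Phi$, which proves the lemma.

*Step 1: $B_0\le m\Phi$.* Give the points independent uniform arrival times in $[0,1]$, and let $\eta_t$ contain those that arrive by time $t$. Put
$$\beta(\eta)=\int\big(1-\chi(\eta+x)\big)\,\nu(dx)\le N.$$
While $\chi(\eta_t)=1$, it jumps to zero at rate $\beta(\eta_t)$. Hence $\chi(\eta_t)\exp\big(\int_0^t\beta(\eta_u)\,du\big)$ is a bounded martingale starting at one. By Jensen's inequality,
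$$\Phi=\log\mathbb E_Q\exp\left(\int_0^1\beta(\eta_t)\,dt\right)\ge\int_0^1\mathbb E_Q\,\beta(\eta_t)\,dt.$$

If $\eta$ fails and $\eta+x$ passes, some $d$ points of $\eta$ form a witness with $x$. Given $\eta$, these points have all arrived by time $t$ with probability $t^d$. Thus $\mathbb E_Q\beta(\eta_t)\ge t^dB_0$, and integrating gives $\Phi\ge B_0/m$.

*Step 2: $B_0\le mB_2$.* We evaluate the second moment of $S=\sum_{x\in\eta}h(x)$ under $Q$ in two ways.

Given the pool size $n$, the sum $S$ is $\mathcal N(0,n)$ and is independent of the centered pool. By shift invariance, the centered pool determines $\chi$. Therefore
$$\mathbb E_QS^2=\mathbb E_Q|\eta|=N-B_0.\tag{7}$$

For a lower bound, compare $S$ with
$$R=S-\int h(x)\chi(\eta+x)\,\nu(dx).$$
This is an *innovation* in the sense of Baddeley, Møller and Pakes (2008). For square-integrable $G$, equation (5) gives
$$\mathbb E_Q[RG]=\int h(x)\,\mathbb E_Q\big[\chi(\eta+x)\,\big(G(\eta+x)-G(\eta)\big)\big]\,\nu(dx).$$
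Taking $G=S$ and then $G=R$ yields
$$\mathbb E_Q[RS]=N-B_2,\qquad \mathbb E_QR^2=N-B_2+\iint h(x)h(y)k(x,y)\,\nu(dx)\nu(dy),$$
where
$$k(x,y)=\mathbb E_Q\big[\chi(\eta+x)\chi(\eta+y)-\chi(\eta+x+y)\big].$$

The kernel $k$ is symmetric and nonnegative. Applying (5) in the variable $y$,
$$\int k(x,y)\,\nu(dy)=\mathbb E_Q\sum_{y\in\eta}\big(\chi(\eta-y+x)-\chi(\eta+x)\big)\le d\,b(x).$$
For the inequality, note that a summand is nonzero only if $\eta+x$ passes and $y$ belongs to all of its witnesses. Every witness contains $x$, so there are at most $d$ such points $y$.

Since $2h(x)h(y)\le h(x)^2+h(y)^2$, the double integral is at most $dB_2$. Hence
$$\mathbb E_QS^2\ge2\,\mathbb E_Q[RS]-\mathbb E_QR^2\ge N-mB_2.$$
Together with (7), this gives $B_0\le mB_2$. ∎

**The error frontier.** Lemma 1 gives $\Phi(\sigma_L)\le r^d\Phi(\sigma_H)$, which is part 1 for Poisson pools.

For fixed pools, take the first $N$ and the first $N'\sim\mathrm{Poisson}(N)$ terms of one i.i.d. sequence. Choose a lowest-rated subset of the larger pool, breaking ties uniformly. By exchangeability, it fails to lie in the smaller pool with probability at most $m|N-N'|/N$. So the lowest ratings of the two pools differ with probability at most
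$$m\,\mathbb E|N-N'|/N\le\varepsilon.$$
Here a pool with fewer than $m$ points is rated $\sigma_H^2$. A test is a rating rule with values $\sigma_L^2$ and $\sigma_H^2$, so part 1 follows.

**The buyer's loss.** By the same coupling, passing to Poisson pools changes (1) by at most $CK\varepsilon$. The sublevel sets of a rating rule are tests. So with Poisson pools,
$$\Pr\nolimits_L(V_i>v)\ge\Pr\nolimits_H(V_i>v)^{r^d}\quad\text{for all }v,\tag{8}$$
where the subscript denotes the seller's type.

We now use a rearrangement in the spirit of Lehmann (1988). Let $V_i'$ be a nondecreasing function of an $\mathcal E_m$ signal with the same unconditional law as $V_i$. It satisfies (8) with equality. If $\Pr_H(V_i'>v)<\Pr_H(V_i>v)$, then (8) would give the same strict inequality for type $L$, contradicting the equality of unconditional laws. Hence, for type $H$, the rating $V_i'$ stochastically dominates $V_i$.

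Substitute $\sigma_i^2=\sigma_L^2+(\sigma_H^2-\sigma_L^2)\mathbf 1\{\sigma_i=\sigma_H\}$ in (1). The loss becomes a term depending only on the unconditional laws of the ratings, plus a positive multiple of $\sum_i\mathbb E_H\Delta_i(V_i)$, where
$$\Delta_i(v)=v^{-1/2}\;\mathbb E\big[\sqrt{\psi(c_i)}\,;\ i\text{ wins with rating }v\big].$$
The function $\Delta_i$ is nonincreasing and depends only on the unconditional laws of the rivals' ratings. Replacing every $V_i$ by $V_i'$ therefore weakly lowers the loss. The new ratings are functions of $\mathcal E_m$ signals, so the new loss is at least $\mathcal L(\mathcal E_m)$. ∎

**Remark (Dropping invariance).** Step 1 uses neither normality nor shift invariance. Since $N\,\partial\Phi/\partial N=B_0$, it shows that dividing the intensity by $r$ divides $\Phi$ by at most $r^m$. Also, $\Phi$ increases with the intensity. So for *any* two data distributions with $dP_L/dP_H\le r$, and any measurable family of $m$-point witnesses, Poisson pools satisfy $q_L\ge q_H^{\,r^m}$. In our setting, even knowing $\theta$ is worth at most one additional sample.

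### 3.3 Pools of moderate size

The overlap error in the proof of Theorem 1 is of order $N^{-1/d}$, which decays slowly for large $m$. Thinning the witnesses at random avoids this problem. A *publicly randomized test* is drawn independently of the pool and announced to the seller. By convexity, part 1 of Theorem 2 also holds for such tests.

**Proposition 1 (Polynomial pools suffice).** *For every $\tau>0$ and $N\ge rm^{5/2}$, some publicly randomized test satisfies*
$$\big|q_L-e^{-\tau}\big|+\big|q_H-e^{-\tau/r^d}\big|\le C_\tau\,\frac{rm^{5/2}}N,$$
*where $C_\tau$ depends only on $\tau$.*

*Proof.* Call a subset *narrow* if its range is at most $w=\sqrt{2\pi}\,\sigma_Hm^2/N$. For $\sigma\in\{\sigma_L,\sigma_H\}$, let $p_\sigma=w/(\sqrt{2\pi}\sigma)\ge m^2/N$.

Narrow vectors occupy volume $mw^d$ in the coordinates $x_j-x_1$, and hence volume $\sqrt m\,w^d$ in $\mathbf 1^\perp$. They satisfy $s^2\le mw^2/4$. A given subset is therefore narrow with probability
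$$\pi_\sigma=\sqrt m\,p_\sigma^d\,e^{-\vartheta_\sigma},\qquad 0\le\vartheta_\sigma\le r^2m^5/N^2\le1.$$

Suppose first that each narrow subset is accepted independently with probability
$$\frac{\tau}{\binom Nm\sqrt m\,p_{\sigma_L}^d}\le\frac\tau N,$$
where the bound uses $\binom Nm\ge(N/m)^m$. We may assume $N\ge\tau$ by enlarging $C_\tau$. The expected number of witnesses is then $\tau(\sigma_L/\sigma)^de^{-\vartheta_\sigma}$.

The fraction of subsets sharing $j\ge1$ points with a given subset is at most $(m^2/N)^j/j!$. Given the shared points, such a subset is narrow with probability at most $mp_\sigma^{m-j}$. The right side of (3) is thus at most
$$\tau^2\frac{m^2}N+\tau^2\sum_{j=1}^{d}\frac{(m^2/N)^j}{j!}\,\frac{mp_\sigma^{m-j}}{\pi_\sigma}\le(1+e^2)\,\tau^2\frac{m^{5/2}}N.$$
This gives the stated bound for independent acceptance.

To obtain a test, partition the sorted, centered narrow vectors into small cells, and accept each cell independently with the same probability. Distinct subsets almost surely have distinct sorted, centered vectors. For a fine enough partition, all narrow subsets lie in different cells with probability at least $1-1/N$ under both types. On that event the two procedures can be coupled to agree. ∎

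These results determine the required trial size. In the large-pool limit, keeping both errors at most $\alpha<1/2$ requires
$$r^{m-1}\ge\frac{\log\alpha}{\log(1-\alpha)},$$
and strict inequality suffices. As $r\downarrow1$, the required size is therefore of order $1/\log r$. Proposition 1 achieves this order with $N=O_\alpha(m^{5/2})$.

A random trial needs order $1/\log^2r$ samples, because $\log s$ is asymptotically normal with variance $1/(2d)$. For $r=1.1$ and $\alpha=0.05$, the buyer needs 44 points selected from a large pool, or about 600 random points.

## 4 Trial-Format Equilibria

We now let sellers choose their formats and subsets. The buyer assigns the rating
$$V=\frac{\mu\Lambda\sigma_L^2+(1-\mu)\sigma_H^2}{\mu\Lambda+1-\mu},\qquad
\Lambda=\begin{cases}1&\text{no trial},\\ r^d\exp\big(-\tfrac12(\sigma_L^{-2}-\sigma_H^{-2})\,s^2\big)&\text{random trial},\\ r^d\exp\big(-(\sigma_L^{-d}-\sigma_H^{-d})\,T\big)&\text{selected trial}.\end{cases}\tag{9}$$
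The first two cases are the posteriors of AFJ. The third is the limiting posterior from Theorem 1.

**Theorem 3 (Competition selects the better format).** *Fix the market parameters and $M\ge2$ with $M\ne3$, and let the buyer use (9). There is $\bar K$ such that, for each $K\ge\bar K$ and all sufficiently large $N$, the sellers' game has a unique Nash equilibrium. Uniqueness includes mixed strategies and holds up to null events.*

- *If $M\ge4$, every seller offers a selected trial of size $M$ and shows the tightest subset. For any $\zeta>0$ and large enough $N$, the buyer is $\zeta$-optimal and has loss strictly below $\mathcal L(\mathcal R_M)$.*
- *If $M=2$, every seller offers a random trial of size two, and the buyer is exactly optimal.*

A lower rating raises the chance of winning but reduces the quantity sold. We must therefore prove that sellers want to look precise, as well as compare the formats.

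### 4.1 Proof of Theorem 3

The claims about the buyer follow from Theorem 1 and (2) once the sellers' behavior is established. Call the format in the theorem *favored*, and the stated strategy profile the *candidate*. Below, $\kappa$ and $C$ are positive constants that may change between lines. They do not depend on $K$, $N$ or the strategies, and subscripts indicate further dependence.

**Payoffs.** Let $v_0$ be the rating at $\Lambda=r^{M-1}$, which is the lowest possible. Define
$$Y_i=\log(V_i/v_0)\in[0,\bar y),\qquad Z_i=\log\frac{\psi(c_i)}{\psi(c_{\min})}\in[0,D],$$
where $\bar y=\log(\sigma_H^2/v_0)$ and $D=\log(\psi(c_{\max})/\psi(c_{\min}))$. The density of $Z_i$ lies between $\kappa$ and $C$ on $[0,D]$. The lowest *score* $Y_i+Z_i$ wins.

Let $W_i(w)$ be the probability that all of $i$'s rivals score above $w$, and put $\Psi_i(w)=e^{w/2}W_i(w)$. After a change of variables in the profit integral, seller $i$'s expected profit given $(Y_i,Z_i)=(y,z)$ is
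$$u_i(y,z)=\int_z^D\rho(t)\,\Psi_i(y+t)\,dt,\tag{10}$$
for a fixed function $\rho$ with $0<\rho_-\le\rho\le\rho_+<\infty$. The average $u_i(y)=\mathbb E\,u_i(y,Z_i)$ therefore satisfies
$$\kappa\int_0^Dt\,W_i(y+t)\,dt\le u_i(y)\le C\int_0^Dt\,W_i(y+t)\,dt.\tag{11}$$

**Available ratings.** Let $Y_i^*\le Y_i$ be the lowest value available to seller $i$. The two coincide unless the trial is selected. Put $e_1=\min\{1,(M-1)/2\}$ and $e_2=\max\{1,(M-1)/2\}$, so that $e_1<e_2$. We need three facts.

- **(a)** With fewer than $M$ samples, $Y^*\ge\gamma$ for a constant $\gamma>0$.
- **(b)** Under either format of size $M$, the law of $Y^*$ converges in total variation, as $N\to\infty$, to a law with support $[0,\bar y]$. For every $N$ and $y<\bar y$, we also have $\Pr(Y^*>y)>0$.
- **(c)** Under the favored format, $\Pr(Y^*\le t)\ge\kappa t^{e_1}-o_N(1)$ uniformly on $[0,\bar y]$. Under every other format, $\Pr(Y^*\le t)\le Ct^{e_2}$ for all $t\ge0$.

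Fact (a) holds because shorter trials have $\Lambda\le r^{M-2}$. At size $M$, the log-rating is a smooth increasing bijection from $[0,\infty)$ to $[0,\bar y)$, with positive derivative at zero, applied to $s^2$ or to $T$. For a random trial, $\Pr(s^2\le t)$ is of order $t^{(M-1)/2}$ near zero. For a selected trial, the minimum of $T$ has unbounded support and the limit given in Theorem 1. By (4), it is at most $t$ with probability at most $t/\sigma^d$. These observations give (b) and (c).

The next lemma bounds the expected number of sellers who pass up a good rating, independently of $K$.

**Lemma 2 (Few sellers choose to look noisy).** *Consider an equilibrium. Let $a\ge0$ and $0<\delta\le D$, and suppose that $\omega=\Pr(\text{all scores exceed }a+\delta)$ is positive. Then*
$$u_j(y)\ge\kappa\delta^2\omega\quad\text{for all }j\text{ and }y\le a,\qquad\quad \sum_j\mathbb E\big[u_j(Y_j);\,Y_j>a+\delta\big]\le C\omega,\tag{12}$$
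*and*
$$\sum_j\Pr\big(Y_j^*\le a,\ Y_j>a+\delta\big)\le C/\delta^2.\tag{13}$$

*Proof.* If $y\le a$ and $t\le\delta$, then $W_j(y+t)\ge\omega$. So (11) gives the first bound.

By (11) and the lower bound on the density of $Z_j$, the payoff $u_j(y)$ is at most $C$ times the probability of winning with log-rating $y$. If the winner has $Y_j>a+\delta$, all scores exceed $a+\delta$. Summing over winners gives the second bound.

Finally, sellers select optimally, so $u_j(Y_j)\ge u_j(Y_j^*)\ge\kappa\delta^2\omega$ almost surely on the event $Y_j^*\le a$. Combining this with the second bound gives (13). ∎

**The choice of format.** Fix $\delta>0$ with $3\delta<\min\{\gamma,D,\bar y\}$, and consider any equilibrium. Apply Lemma 2 with $a=\delta$. Its hypothesis holds because $\omega\ge\Pr(Z_1>2\delta)^K>0$.

By (12), a random trial of size $M$ earns at least $\kappa_\delta\omega$. Hence so does every format used in equilibrium. Trials with fewer than $M$ samples always have $Y>2\delta$. The second bound in (12) therefore limits the expected number of sellers using them to $C_\delta$. For large $N$, fact (b) and (13) now give
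$$\sum_j\Pr(Y_j\le2\delta)\ge\kappa_\delta K-C_\delta.$$
The same inequality holds directly at the candidate. Since $\Pr(Z_j\le\delta)\ge\kappa\delta$, independence gives, in both cases,
$$W_i(3\delta)\le C_\delta e^{-\kappa_\delta K}.\tag{14}$$

Let
$$I_i=\int_0^{\min\{D,\bar y\}}w^{1+e_1}W_i(w)\,dw.$$
A union bound gives $W_i(w)\ge1-CKw$, so $I_i\ge\kappa K^{-3}$.

Average (11) over the seller's rating, using $\mathbb E(w-Y)_+=\int_0^w\Pr(Y\le t)\,dt$ and fact (c). The favored format with $Y=Y^*$ earns at least
$$\kappa I_i-o_N(1).$$
Every other format, under any selection rule, earns at most
$$C\int_0^{\bar y+D}w^{1+e_2}W_i(w)\,dw\le C\delta^{e_2-e_1}I_i+C\,W_i(3\delta).$$
Choose $\delta$ small, then $K$ large using (14), and then $N$ large. The favored format is then strictly better than every other. Thus all sellers use it in every equilibrium, and no seller gains by changing format at the candidate. This settles $M=2$.

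**The choice of subset.** Let $M\ge4$, with all sellers offering selected trials of size $M$. Consider either an equilibrium or the candidate. By (b), each score exceeds any given $w<\bar y+D$ with positive probability.

Fix $0<\epsilon\le\min\{D,\bar y\}/2$ such that $\rho_+(e^{\epsilon/2}-1)<\rho_-/2$. For large $N$, uniformly over $w\in[\epsilon,\bar y]$,
$$\sum_{j\ne i}\Pr(w-\epsilon\le Y_j\le w)\ \ge\ \sum_{j\ne i}\Pr(w-\epsilon\le Y_j^*\le w-\epsilon/2)-C_\epsilon\ \ge\ \kappa_\epsilon K-C_\epsilon.\tag{15}$$
In an equilibrium, the first inequality is (13) with $a=w-\epsilon/2$ and $\delta=\epsilon/2$. At the candidate it is immediate. The second inequality follows from (b).

The density of seller $j$'s score at $w$ is at least $\kappa\Pr(w-D\le Y_j\le w)$. For $w\in[\epsilon,\bar y]$, inequality (15) thus bounds the sum of the rivals' hazard rates from below. For $w\in(\bar y,\bar y+D)$, the probability that $j$'s score exceeds $w$ is at most $\Pr(w-D\le Y_j\le w)$, so each hazard rate is at least $\kappa$.

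The sum of the rivals' hazard rates is $-W_i'/W_i$. Hence the Lipschitz function $\Psi_i$ satisfies, almost everywhere,
$$\Psi_i'\le\tfrac12\Psi_i\ \text{ on }[0,\epsilon],\qquad \Psi_i'\le-R_K\Psi_i\ \text{ on }[\epsilon,\bar y+D),$$
where $R_K\to\infty$ as $K\to\infty$.

We claim that, for large $K$,
$$\partial_yu_i(y,z)=\int_z^D\rho(t)\,\Psi_i'(y+t)\,dt<0\quad\text{whenever }z<D.$$
This is clear if $x=y+z\ge\epsilon$. If $x<\epsilon$, the positive part of $\Psi_i'$ on $[x,y+D]$ integrates to at most $(e^{\epsilon/2}-1)\Psi_i(x)$. The negative part integrates to at least
$$\Psi_i(x)-\Psi_i(y+D)\ge\big(1-e^{\epsilon/2-R_KD/2}\big)\Psi_i(x)\ge\tfrac12\Psi_i(x).$$
The claim follows from the choice of $\epsilon$.

Profit is therefore strictly decreasing in the rating, so the tightest subset is the unique optimal selection. This proves both that the candidate is an equilibrium and that there is no other. ∎

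The last monotonicity holds at every cost below $c_{\max}$. Showing the tightest subset thus remains optimal for a seller who learns the cost before selecting.

## 5 Conclusion

When quality means low variance and pools are large, requiring random samples protects the buyer only if the trial has two points. From four points on, the buyer does better by letting sellers show their most flattering evidence and interpreting it accordingly. The tightest cluster is asymptotically the best evidence that the buyer can request, and competing sellers choose to supply it.

These conclusions require genuine data and a known pool size. Tightness measures roughly $N^m/\sigma^{m-1}$, so a seller who can secretly enlarge the pool can imitate a more precise one. Costly, privately chosen pools are a natural next problem. Theorems 1 and 3 also let $N$ grow with $K$ fixed, and do not determine the better format when $K$ is very large relative to $N$. Finally, the sellers' choice at $M=3$ depends on finite-pool corrections, since the two formats have the same limit.

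## References

- Ananthakrishnan, N., Fallah, A., and Jordan, M. I. (2026). Signaling in data markets via free samples. arXiv:2602.16919.
- Arratia, R., Goldstein, L., and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability* 17.
- Azar, P. D., Goldwasser, S., Moitra, A., and Perdomo, J. C. (2026). Trust and verification in the new data economy. arXiv:2612.00331.
- Baddeley, A., Møller, J., and Pakes, A. G. (2008). Properties of residuals for spatial point processes. *Annals of the Institute of Statistical Mathematics* 60.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.
- Chaidos, P., Kiayias, A., Reyzin, L., and Zinovyev, A. (2024). Approximate lower bound arguments. *EUROCRYPT*.
- Di Tillio, A., Ottaviani, M., and Sørensen, P. N. (2021). Strategic sample selection. *Econometrica* 89.
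- Fishman, M. J., and Hagerty, K. M. (1990). The optimal amount of discretion to allow in disclosure. *Quarterly Journal of Economics* 105.
- Gao, Y. (2023). Inference from selectively disclosed data. arXiv:2204.07191.
- Goldwasser, S., and Sipser, M. (1986). Private coins versus public coins in interactive proof systems. *STOC*.
- Hu, Y., Wainwright, M. J., and Bates, S. (2026). Buying data of unknown quality: statistical information procurement auctions. arXiv:2604.08821.
- Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Lehmann, E. L. (1988). Comparing location experiments. *Annals of Statistics* 16.
- Silverman, B., and Brown, T. (1978). Short distances, flat triangles and Poisson limits. *Journal of Applied Probability* 15.
- Zhang, H., Cheng, Y., and Conitzer, V. (2019). When samples are strategically selected. *ICML*.
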